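# THE CENTRAL LIMIT PROBLEM FOR LOCALLY DEPENDENT ARRAYS

Claude

*Autonomous unpublished manuscript*

We study the limit laws of row sums of infinitesimal arrays whose rows have dependency graphs of bounded degree. If the terms are square integrable and the row sums have bounded variances, every limit law is infinitely divisible. In this case we identify its canonical measure and obtain necessary and sufficient conditions for convergence, including a criterion of Lindeberg–Feller type. Without moments, infinite divisibility persists if the largest term in a row is bounded in probability. If both conditions are dropped, Khinchin's theorem fails: we construct an infinitesimal array of 1-dependent fields on $\mathbb Z^3$ whose sums converge to a law that is not infinitely divisible.

*Key words:* local dependence, dependency graph, infinite divisibility, Khinchin's theorem, Lindeberg–Feller theorem.

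*AMS Subject Classification:* Primary 60F05, secondary 60E07, 60G60.

## 1. Introduction and Motivation

For independent summands the central limit problem has a complete answer (Gnedenko and Kolmogorov [9]). If the terms of a triangular array are uniformly small in probability, the possible limits of the row sums are the infinitely divisible laws. This is Khinchin's theorem. Convergence to a given law is decided by a canonical measure, and the normal case is the Lindeberg–Feller theorem.

For locally dependent arrays one mostly has sufficient conditions for a particular limit. Einmahl and Ruymgaart [8], extending Berk [5], prove asymptotic normality for $(m-1)$-dependent rows, $m=m(n)$, under a Lyapunov condition and a bound on the variances of partial sums. They discuss how far the moment condition can be relaxed, and observe that the variance may be smaller than under independence. Janson [15], extending Orey [18], shows that a Lindeberg condition suffices for such rows. For other limit theorems for $m$-dependent sequences see Bergström [4] and Heinrich [10].

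A sequence splits into independent pieces when a few terms are omitted. This device is lost for random fields and general dependency graphs. There the closest work concerns normal approximation (Janson [14], Baldi and Rinott [2], Chen and Shao [7], Janisch and Lehéricy [13], Cai, Shao and Zhang [6], Janisch [12]) and compound Poisson approximation for nonnegative terms (Barbour, Chen and Loh [3]). These results involve the number of terms, or sums of moments taken over all indices. They do not say which limits are possible.

The obstacle is cancellation. As a running illustration, adapted from Example 5.1 in [15], take

$$X_{n,i}=n^{-1/2}\xi_i+Y_{n,i}-Y_{n,i-1},\qquad i=1,\dots,n. \tag{1.1}$$

Here the $\xi_i$ are random signs, $Y_{n,1},\dots,Y_{n,n-1}$ are Bernoulli variables with mean $1/\log n$, all independent, and $Y_{n,0}=Y_{n,n}=0$. The row sum is asymptotically standard normal, although the number of terms of order one tends to infinity. In general such cancellations cannot be removed by inspection, because a locally dependent family need not be a local function of independent variables (Holroyd and Liggett [11]).

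We prove the following for infinitesimal arrays with dependency graphs of bounded degree.

1. If the terms are square integrable and the row sums have bounded variances, all limit laws are infinitely divisible. The canonical measure is given by the covariance between the squared row sum and the number of small clusters of large terms with a given total. This yields necessary and sufficient conditions for convergence (Theorems 4.1 and 5.1).
2. Without moment assumptions, all limit laws are infinitely divisible if the largest term is bounded in probability (Theorem 5.2).
3. Without either condition the conclusion is false on $\mathbb Z^3$ (Theorem 6.1).

For sequences neither condition is needed (Remark 5.2). Whether one is needed on $\mathbb Z^2$ is left open.

Section 2 contains the definitions. The positive results rest on an inequality for conditional variances, derived in Section 3. It lets us measure all errors against the variance of the sum, however many terms there are. Section 4 constructs an accompanying infinitely divisible law, Section 5 contains the limit theorems, and Section 6 the counterexample.

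## 2. Locally Dependent Arrays

Let $V$ be a finite graph with distance $d$, in which every vertex has at most $D-1$ neighbours, $D\ge2$. The ball $B_r(v)$ of radius $r$ has at most $D^r$ elements. Write $X_A=(X_v)_{v\in A}$. A family $(X_v)_{v\in V}$ of real random variables is *locally dependent of degree $D$* if

$$X_A\text{ and }X_B\text{ are independent whenever } d(A,B)\ge2. \tag{2.1}$$

**Assumption 2.1.** Each row $(X_{n,v})_{v\in V_n}$ is locally dependent of degree $D$, with $D$ fixed. The array is *infinitesimal*: $\max_v\mathbf P\{|X_{n,v}|>\varepsilon\}\to0$ for every $\varepsilon>0$.

Equivalently, infinitesimality means that there are $\eta_n\to0$ with

$$p_n:=\max_v\mathbf P\{|X_{n,v}|>\eta_n\}\to0. \tag{2.2}$$

A growing order of dependence is covered by grouping. Sums over consecutive blocks of length $m$ in an $(m-1)$-dependent row have degree 3. Sums over cubes of side $m$ in an $(m-1)$-dependent field on $\mathbb Z^r$ have degree $3^r$. It is then the block sums that must be infinitesimal.

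In Sections 2–5, positive constants $c,C$ and the constants in $O(\cdot)$ depend on $D$ only.

Call a set of vertices *linked* if it becomes connected when all pairs at distance at most 3 are joined. Call it *separated* if its elements have mutual distances at least 4, and *small* if it is nonempty with diameter at most 3. Let $\mathcal A$ be the class of small sets. By walking around a spanning tree one sees that a given vertex lies in at most $D^{2k}$ connected sets and at most $D^{6k}$ linked sets of size $k$. By greedy selection, every $W\subset V$ has a separated subset of size at least $|W|/D^3$.

Now consider one row with square integrable terms, and put

$$S=\sum_v(X_v-\mathbf EX_v),\qquad \sigma^2=\mathbf ES^2 .$$

Fix $\eta\ge0$, call $v$ *large* if $|X_v|>\eta$, and let $p=\max_v\mathbf P\{v\text{ is large}\}$. The maximal linked sets of large vertices are the *clusters*. Let $\mathcal C_A$ be the event that $A$ is a cluster. For Borel sets $E\subset\mathbb R$ define

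$$N(E)=\sum_{A\in\mathcal A}\mathbf 1_{\mathcal C_A}\mathbf 1_E\Big(\sum_{v\in A}X_v\Big),\qquad \Pi(E)=\mathbf{Cov}\big(S^2,N(E)\big). \tag{2.3}$$

Thus $N(E)$ counts the small clusters whose total lies in $E$, and $\Pi=\Pi^+-\Pi^-$ is a finite signed measure. Our canonical measure is

$$K=\Pi^++\big(\sigma^2-\Pi(\mathbb R)\big)^+\delta_0 . \tag{2.4}$$

For a finite measure $K$ put

$$\Psi_K(t)=\int\frac{e^{ity}-1-ity}{y^2}\,K(dy),$$

the integrand being $-t^2/2$ at $y=0$. By Kolmogorov's formula [9], the functions $\exp\Psi_K$ are exactly the characteristic functions of the centered infinitely divisible laws with finite variance. The measure $K$ is determined by $-\Psi_K''(t)=\int e^{ity}K(dy)$.

**Example 2.1.** In (1.1) take $\eta_n=n^{-1/4}$ and $E=\{|y|>\varepsilon\}$, $0<\varepsilon<1$. A run of four ones among the $Y_{n,i}$ typically produces two one-point clusters, with totals near $1$ and $-1$. Hence $\mathbf EN_n(E)\to\infty$, and counting clusters does not give the Lévy measure. But for large $n$, $N_n(E)$ is a function of the $Y_{n,i}$ alone, so that $\Pi_n(E)=0$.

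## 3. A Conditional Variance Inequality

For $A\subset V$ define

$$e_A=\mathbf E(S\mid X_A),\qquad \Delta_A=\mathbf{Var}(S\mid X_A)-\sigma^2,\qquad q_A=\mathbf E(S^2\mid X_A)-\sigma^2=\Delta_A+e_A^2,$$

and let $\alpha(A)=-\operatorname{ess\,inf}\Delta_A$. This is the largest reduction of the variance that observing $X_A$ can bring.

If $W\subset A$, then $\Delta_W\ge\mathbf E(\Delta_A\mid X_W)$, so $\alpha(W)\le\alpha(A)$. Since $\mathbf Eq_A=0$, we also have

$$q_A\ge-\alpha(A),\qquad \mathbf E|q_A|\le2\alpha(A),\qquad \mathbf Ee_A^2=-\mathbf E\Delta_A\le\alpha(A). \tag{3.1}$$

**Lemma 3.1.** *If $d(A,B)\ge4$, then*

$$e_{A\cup B}=e_A+e_B,\qquad \Delta_{A\cup B}=\Delta_A+\Delta_B. \tag{3.2}$$

*If $A_1,\dots,A_r$ have mutual distances at least 4, then*

$$\alpha(A_1)+\dots+\alpha(A_r)\le\sigma^2. \tag{3.3}$$

*Proof.* Let $U=\{u,w\}$, where $u=w$ is allowed, and write $\gamma_A=\mathbf{Cov}(X_u,X_w\mid X_A)$. We claim that

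$$\gamma_{A\cup B}+\gamma_\emptyset=\gamma_A+\gamma_B. \tag{3.4}$$

Suppose $d(U,B)\ge2$. Then $X_B$ is independent of $X_{A\cup U}$. So conditioning on $X_B$ changes neither the law of $X_U$ nor its conditional law given $X_A$, and (3.4) holds. The case $d(U,A)\ge2$ is symmetric. Every single vertex falls under one of these cases, which also proves the formula for $e_{A\cup B}$.

In the remaining case we may assume $d(u,A)\le1$ and $d(w,B)\le1$. Then $d(A\cup\{u\},B\cup\{w\})\ge2$, and all four terms in (3.4) vanish. Summing (3.4) over $u$ and $w$ completes the proof of (3.2).

By (3.2), $\Delta_{A_1}+\dots+\Delta_{A_r}=\Delta_{A_1\cup\dots\cup A_r}\ge-\sigma^2$. The terms on the left are independent, so their essential infima add. This gives (3.3). □

A linked set of size $k$ is within distance 3 of at most $kD^{6k+3}$ such sets, itself included. Greedy colouring splits these sets into that many classes, and (3.3) applies to each class. The same argument works for balls of radius 6. Hence

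$$\sum_{A\text{ linked},\ |A|=k}\alpha(A)\le C^k\sigma^2,\qquad \sum_v\alpha(B_6(v))\le C\sigma^2. \tag{3.5}$$

For functions $g_v=g_v(X_v)$ we write $g_A=\prod_{v\in A}g_v$. The next lemma says that, under the weight $|q_A|$, two distant rare events hardly ever occur together.

**Lemma 3.2.** *Let $0\le g_v\le1$ and $\mathbf Eg_v\le p$ for all $v$, where $0<p\le1$. If $I\subset A$ is separated and $s=|I|\ge1$, then*

$$\mathbf E\,g_I|q_A|\le4s^2p^{s-1}\alpha(A). \tag{3.6}$$

*Proof.* Write $\alpha=\alpha(A)$. By (3.1), $|q_A|\le q_A+2\alpha$. Moreover $\mathbf Eg_Iq_A=\mathbf Eg_Iq_I$, and (3.2) gives

$$q_I=\sum_{v\in I}q_{\{v\}}+\sum_{u,v\in I,\ u\ne v}e_{\{u\}}e_{\{v\}} .$$

The $X_v$, $v\in I$, are independent. By (3.1), $|\mathbf Eg_vq_{\{v\}}|\le2\alpha$ and $|\mathbf Eg_ve_{\{v\}}|\le\sqrt{p\alpha}$. So the left side of (3.6) is at most $\{2s+s(s-1)+2\}p^{s-1}\alpha$. □

## 4. An Accompanying Infinitely Divisible Law

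We first expand the variance of $S$ under a complex weight. The error is proportional to $\sigma^2$ and does not involve $|V|$.

**Lemma 4.1.** *Let $f_v=f_v(X_v)$ be complex valued, with $|f_v|\le2$ and $\mathbf E|f_v|\le2p$, where $0<p\le c$. Put $h=\prod_v(1+f_v)$. Then $\mathbf Eh\ne0$, and*

$$\mathcal V:=\frac{\mathbf ES^2h}{\mathbf Eh}-\Big(\frac{\mathbf ESh}{\mathbf Eh}\Big)^2=\sigma^2+\sum_{A\in\mathcal A}\mathbf E(S^2-\sigma^2)f_A+O(p\sigma^2). \tag{4.1}$$

*Proof.* Put $g_v=|f_v|/2$ and $\beta=p^{1/(2D^3)}$. Let $W\subset A$, and choose in $W$ a separated subset of size at least $|W|/D^3$. Independence and Lemma 3.2 give

$$\|f_W\|_2\le(2\beta)^{|W|},\qquad \mathbf E|f_Wq_A|\le4p^{-1}(8\beta)^{|W|}\alpha(A). \tag{4.2}$$

Let $\varepsilon_0=1/(8D^22^D)$ and $R=\varepsilon_0/\beta$. We take $c$ so small that $R\ge2$.

*Step 1: absence of zeros.* For $z\in\mathbb C^V$ with all $|z_v|\le R$, put $Z_W=\mathbf E\prod_{v\in W}(1+z_vf_v)$. We show that

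$$|Z_W-Z_{W\setminus\{v\}}|\le\tfrac12|Z_{W\setminus\{v\}}|,\qquad v\in W, \tag{4.3}$$

by the usual induction on $|W|$ for polymer partition functions (cf. Scott and Sokal [19]). Expand the product, and sort the subsets that contain $v$ by the connected component $\Gamma$ of $v$. By (2.1),

$$Z_W-Z_{W\setminus\{v\}}=\sum_{\Gamma}z_\Gamma\,\mathbf Ef_\Gamma\,Z_{W\setminus\overline\Gamma},$$

where $z_\Gamma=\prod_{u\in\Gamma}z_u$ and $\overline\Gamma$ consists of $\Gamma$ and its neighbours. The induction hypothesis gives $|Z_{W\setminus\overline\Gamma}|\le2^{D|\Gamma|}|Z_{W\setminus\{v\}}|$. Since $\sum_{k\ge1}(2\varepsilon_0D^22^D)^k=1/3$, (4.3) follows from (4.2). In particular $|Z_W|\ge2^{-|W|}$.

*Step 2: decomposition.* Let $\mathbf E_z$ denote expectation with the normalized weight $\prod_v(1+z_vf_v)/Z_V$. Then $\mathcal V(z)=\mathbf E_zS^2-(\mathbf E_zS)^2$ is analytic on our polydisc. If $z$ vanishes outside $A$, then

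$$\mathcal V(z)-\sigma^2=\mathbf E_zq_A-(\mathbf E_ze_A)^2=\mathbf E_z\Delta_A+\mathbf E_ze_A^2-(\mathbf E_ze_A)^2. \tag{4.4}$$

Write $\mathcal V_W=\mathcal V(\mathbf 1_W)$ and $M(A)=\sum_{W\subset A}(-1)^{|A\setminus W|}\mathcal V_W$. By inclusion–exclusion,

$$\mathcal V=\sigma^2+\sum_{A\ne\emptyset}M(A).$$

By (3.2), independence, and the last expression in (4.4), the quantity $\mathcal V_W-\sigma^2$ is additive over sets at distance at least 4. Hence $M(A)=0$ unless $A$ is linked.

*Step 3: sets of size $k\ge4D^3$.* Let $z$ vanish outside $A$, where $|A|=k$. Expanding the weight and using (3.1), (4.2) and $|Z_A|\ge2^{-k}$, we get

$$|\mathbf E_zq_A|\le4^{k+1}p^{-1}\alpha(A),\qquad |\mathbf E_ze_A|\le4^k\sqrt{\alpha(A)}.$$

Thus $|\mathcal V(z)-\sigma^2|\le5\cdot16^kp^{-1}\alpha(A)$. Now $M(A)$ is the integral over $[0,1]^A$ of the mixed derivative of $\mathcal V$ in the variables $z_v$, $v\in A$. Cauchy's estimate with radius $R/2$ yields

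$$|M(A)|\le5p^{-1}(32\beta/\varepsilon_0)^k\alpha(A).$$

By (3.5), for $c$ small enough, all sets of size at least $4D^3$ together contribute $O(p^{-1}\beta^{4D^3}\sigma^2)=O(p\sigma^2)$.

*Step 4: sets of size less than $4D^3$.* For $W\subset A$, the weight $h_W=\prod_{v\in W}(1+f_v)$ satisfies $|h_W-1|\le C\sum_{v\in W}g_v$. Therefore $\mathbf Eh_W=1+O(p)$ and $\mathbf E|h_W-1|^2=O(p)$. Since $\mathbf Ee_A=0$, (3.1) gives

$$\mathbf Ee_Ah_W=O\big(\sqrt{p\,\alpha(A)}\big),\qquad \mathbf Eq_Ah_W=O(\alpha(A)).$$

By (4.4), $\mathcal V_W-\sigma^2=\mathbf Eq_Ah_W+O(p\,\alpha(A))$, and so

$$M(A)=\mathbf Eq_Af_A+O(p\,\alpha(A)).$$

If $A$ is not small, Lemma 3.2 with $s=2$ shows that the first term is $O(p\,\alpha(A))$ as well. Small sets are linked and have at most $D^3$ elements. Finally $\mathbf Eq_Af_A=\mathbf E(S^2-\sigma^2)f_A$, and (3.5) completes the proof. □

**Theorem 4.1.** *Let $(X_v)$ be square integrable and locally dependent of degree $D$, and let $\eta$, $p$, $\Pi$, $K$ be as in Section 2. If $p\le c$, then*

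$$\Pi^-(\mathbb R)\le Cp\sigma^2,\qquad |K(\mathbb R)-\sigma^2|\le Cp\sigma^2. \tag{4.5}$$

*If $p+\eta|t|\le c$, then $\mathbf Ee^{itS}\ne0$, and its continuous logarithm $\psi$, with $\psi(0)=0$, satisfies*

$$|\psi(t)-\Psi_K(t)|\le C(p+\eta|t|)\,\sigma^2t^2. \tag{4.6}$$

*Proof.* The proof uses $p$ only as an upper bound for the probabilities $\mathbf P\{v\text{ is large}\}$, so we may assume $p>0$. Let $b_v$ be the indicator that $v$ is large.

If $A\in\mathcal A$ and $v\in A$, then $\mathcal C_A$ and $\sum_{u\in A}X_u$ are determined by $X_{B_6(v)}$. By (3.1), the contribution of $A$ to $\Pi(E)$ is therefore at least $-p\,\alpha(B_6(v))$, for every $E$. Each vertex lies in at most $2^{D^3}$ small sets, so (3.5) gives the first bound in (4.5).

Next suppose that $|f_v|\le2b_v$. We claim that

$$\sum_{W\in\mathcal A}\mathbf E(S^2-\sigma^2)f_W=\sum_{A\in\mathcal A}\mathbf E(S^2-\sigma^2)\mathbf 1_{\mathcal C_A}\Big\{\prod_{v\in A}(1+f_v)-1\Big\}+O(p\sigma^2). \tag{4.7}$$

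The two sums differ by $\sum_{W\in\mathcal A}\mathbf E(S^2-\sigma^2)r_W$, where

$$r_W=f_W\Big(1-\sum_{A\in\mathcal A,\ A\supset W}\mathbf 1_{\mathcal C_A}\Big).$$

Fix $v\in W$. Then $r_W$ is a function of $X_{B_6(v)}$ with $|r_W|\le C$. It vanishes unless $W$ lies in a cluster that is not small.

In that event $B_6(v)$ contains two large vertices at distance at least 4. This is clear if the cluster lies in $B_3(v)$. Otherwise the cluster, being linked, has a vertex at distance 4, 5 or 6 from $v$. Lemma 3.2 with $s=2$ now gives

$$|\mathbf E(S^2-\sigma^2)r_W|=|\mathbf Eq_{B_6(v)}r_W|\le Cp\,\alpha(B_6(v)),$$

and (4.7) follows from (3.5).

Take first $f_v=-b_v$. Then $\mathcal V$ in (4.1) is the conditional variance of $S$ given that no vertex is large. By (4.1) and (4.7),

$$0\le\mathcal V=\sigma^2-\Pi(\mathbb R)+O(p\sigma^2).$$

Together with the bound on $\Pi^-$, this shows that in total variation

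$$\big\|K-\Pi-(\sigma^2-\Pi(\mathbb R))\delta_0\big\|\le Cp\sigma^2. \tag{4.8}$$

The second bound in (4.5) follows.

Take next $f_v=e^{itX_v}-1$, and apply Lemma 4.1 with $p+\eta|t|$ in place of $p$. Now $\mathcal V=-\psi''(t)$. Replacing every $f_v$ by $f_vb_v$ changes $f_A$, $A\in\mathcal A$, by at most $C\eta|t|$. By (3.1) and (3.5) it changes the sum in (4.1) by $O(\eta|t|\sigma^2)$. Thus (4.7) and (4.8) yield

$$\begin{aligned}-\psi''(t)&=\sigma^2+\int(e^{ity}-1)\,\Pi(dy)+O\big((p+\eta|t|)\sigma^2\big)\\&=-\Psi_K''(t)+O\big((p+\eta|t|)\sigma^2\big).\end{aligned}$$

Both $\psi$ and $\Psi_K$ vanish at 0 together with their first derivatives. Integrating twice gives (4.6). □

**Remark 4.1.** The signed measure $\Pi$ is a sum of very many terms, which have no fixed sign. Its near positivity and its boundedness both come from (3.3). The mass that remains at the origin is, up to $O(p\sigma^2)$, the conditional variance of $S$ given that no term is large.

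## 5. Limit Theorems

We attach an index $n$ to the objects of Section 2, using any sequence $\eta_n\to0$ that satisfies (2.2).

**Theorem 5.1.** *Let Assumption 2.1 hold, let the terms be square integrable, and suppose that $\sup_n\sigma_n^2<\infty$.*

(i) *$S_n$ converges in distribution if and only if $K_n$ converges vaguely. If $K$ is the vague limit, the limit law has characteristic function $\exp\Psi_K$. For any constants $b_n$, every limit law of $\sum_vX_{n,v}-b_n$ is infinitely divisible.*

(ii) *If $\sigma_n^2\to1$, then $S_n\to_dN(0,1)$ if and only if*

$$\mathbf{Cov}\big(S_n^2,\ N_n(\{|y|>\varepsilon\})\big)\to0\qquad\text{for every }\varepsilon>0. \tag{5.1}$$

*Proof.* By (4.5) the masses of the $K_n$ are bounded, so every subsequence has a vaguely convergent subsequence. The integrand in $\Psi_K(t)$ is continuous and vanishes at infinity. If $K_n\to K$ vaguely, (4.6) therefore gives $\mathbf Ee^{itS_n}\to\exp\Psi_K(t)$. Since this function determines $K$, the equivalence in (i) follows. If $\sum_vX_{n,v}-b_n$ converges, the constants $\sum_v\mathbf EX_{n,v}-b_n$ are bounded, and we pass to a subsequence along which they converge.

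In (ii), $K_n(\mathbb R)\to1$. Hence $K_n\to\delta_0$ vaguely if and only if $K_n\{|y|>\varepsilon\}\to0$ for all $\varepsilon>0$. By (4.8) this is (5.1). □

**Remark 5.1.** For independent centered terms take the graph without edges. Clusters are then single vertices, and

$$\mathbf{Cov}(S^2,\mathbf 1_E(X_v))=\mathbf EX_v^2\mathbf 1_E(X_v)-\mathbf EX_v^2\,\mathbf P\{X_v\in E\}.$$

So (5.1) reduces to Lindeberg's condition. Under dependence that condition is no longer necessary: array (1.1) violates it but satisfies (5.1), by Example 2.1.

**Example 5.1.** Consider centered $(m-1)$-dependent rows of length $n$ with $m/n\to0$, and let $s_n^2>0$ be the variance of the row sum. Assume, as in condition (3.5) of [8], that sums of $k$ consecutive terms have variance at most a constant times $ks_n^2/n$. By Chebyshev's inequality, the block sums of length $m$ divided by $s_n$ are infinitesimal. Thus, with no moments beyond the second, (5.1) for these block sums is necessary and sufficient for the asymptotic normality considered in [8].

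Infinite divisibility also yields a fourth moment theorem, by an argument familiar for infinitely divisible laws (cf. Arizmendi [1]).

**Corollary 5.1.** *Let Assumption 2.1 hold, with square integrable terms. If $\mathbf ES_n^2\to1$ and $\limsup_n\mathbf ES_n^4\le3$, then $S_n\to_dN(0,1)$.*

*Proof.* Let $Z$ be a subsequential limit, with canonical measure $K$. Uniform integrability gives $K(\mathbb R)=\mathbf EZ^2=1$. By Fatou's lemma $\int y^2K(dy)=\mathbf EZ^4-3\le0$. Hence $K=\delta_0$. □

We now drop the moment assumptions.

**Theorem 5.2.** *Let Assumption 2.1 hold, and suppose that $\sum_vX_{n,v}-b_n\to_d\mu$ for some constants $b_n$. If $\max_v|X_{n,v}|$ is bounded in probability, then $\mu$ is infinitely divisible. If $\max_v|X_{n,v}|\to_p0$, then $\mu$ is normal, possibly degenerate.*

*Proof.* Fix $0<\varepsilon<1/4$, and choose $L$ with $\mathbf P\{\max_v|X_{n,v}|>L\}\le\varepsilon$ for all $n$. Put

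$$T_n=\sum_vX_{n,v}\mathbf 1_{\{|X_{n,v}|\le L\}},\qquad \tau_n^2=\mathbf{Var}\,T_n.$$

There is a number $a$ such that

$$\mathbf P\{|T_n-b_n|\le a\}\ge\tfrac12\qquad\text{for all large }n. \tag{5.2}$$

Suppose that $\tau_n\to\infty$ along a subsequence. Apply Theorem 4.1 to the truncated terms divided by $\tau_n$, with $\eta=L/\tau_n$. Then $p=0$ and $K=\delta_0$, so $(T_n-\mathbf ET_n)/\tau_n\to_dN(0,1)$. This contradicts (5.2). Hence $\tau_n$ is bounded, and by (5.2) and Chebyshev's inequality so is $\mathbf ET_n-b_n$.

By Theorem 5.1, a subsequence of $T_n-b_n$ converges to an infinitely divisible law. Its characteristic function differs from that of $\mu$ by at most $2\varepsilon$. The infinitely divisible laws form a weakly closed class [9], so letting $\varepsilon\to0$ proves the first assertion.

For the second, use truncation levels $L_n\to0$ with $\mathbf P\{\max_v|X_{n,v}|>L_n\}\to0$, and take $\eta_n=L_n$. Then $K_n=\tau_n^2\delta_0$, and the same argument gives a normal limit. □

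For independent infinitesimal arrays, convergence of the sums forces the maxima to be bounded in probability. So Theorem 5.2 contains Khinchin's theorem.

**Remark 5.2.** For 1-dependent sequences the condition on the maxima is superfluous, by a simple blocking argument. Choose $t_0>0$ with $|\hat\mu|^2>1/2$ on $[0,t_0]$, and put

$$Q(Y)=\int_0^{t_0}\big(1-|\mathbf Ee^{itY}|^2\big)\,dt.$$

Given $\varepsilon>0$, run through the row, close a block as soon as its sum has $Q\ge\varepsilon$, omit the next term, and start a new block. One term changes $Q$ by $o(1)$, so every block has $Q\le\varepsilon+o(1)$.

Omitting a fixed number $r$ of terms changes the row sum by $o_p(1)$ and leaves independent pieces. Since $1-x\le-\log x$, closing $r$ blocks thus requires $r\varepsilon\le t_0\log2$ for large $n$. So the number of blocks stays bounded. Letting $\varepsilon\to0$ slowly exhibits $\mu$ as the limit for an independent array that is infinitesimal after centering at medians. The classical theorem applies.

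## 6. Failure of Khinchin's Theorem in Dimension Three

Put

$$P(x)=\sum_{z=0}^4a_zx^z=1+x-\tfrac1{10}x^2+x^3+x^4,\qquad \theta(z)=\frac{a_ze^{z^2/2}}{\sum_ja_je^{j^2/2}}.$$

Thus $\theta$ is a signed measure of total mass one on $\{0,\dots,4\}$, with $\theta(2)<0$. Polynomials with one small negative coefficient are a classical source of probability laws with signed Lévy measures; see Linnik and Ostrovskii [17] and Lindner, Pan and Sato [16]. Our task is to realize such a measure by a locally dependent field.

**Theorem 6.1.** *There are $\omega>0$, boxes $V_n\subset\mathbb Z^3$, and an infinitesimal array $(X_{n,v})_{v\in V_n}$ satisfying (2.1) for the nearest neighbour graph, such that $\sum_vX_{n,v}$ converges in distribution to the law with characteristic function*

$$\exp\Big\{-\frac{\omega t^2}2+\sum_{z=1}^4\theta(z)(e^{itz}-1)\Big\}. \tag{6.1}$$

*This law is not infinitely divisible.*

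We need a positivity lemma. In its proof all constants are absolute.

**Lemma 6.1.** *If $\omega$ is large enough, then for all $r\ge0$, $\gamma\in\mathbb R^r$ and $y\in\mathbb R$,*

$$\sum_{z\in\{0,\dots,4\}^r}\ \prod_{j=1}^ra_{z_j}e^{\gamma_jz_j}\ \exp\Big\{-\frac{(y-\sum_jz_j)^2}{2\omega}\Big\}>0. \tag{6.2}$$

*Proof.* As a function of $y$, the left side has two-sided Laplace transform $\sqrt{2\pi\omega}\,F(\zeta)$, where

$$F(\zeta)=e^{\omega\zeta^2/2}\prod_jP(e^{\gamma_j+\zeta}).$$

Since $P>0$ on $[0,\infty)$, the function $F'/F$ is continuous on $\mathbb R$, and it differs from $\omega s$ by a bounded amount. Choose a real $s$ with $F'(s)/F(s)=y$. By Laplace inversion it suffices to show that $\int\operatorname{Re}g(\xi)\,d\xi>0$, where

$$g(\xi)=e^{-i\xi y}F(s+i\xi)/F(s).$$

Put $U=\sum_je^{-|\gamma_j+s|}$ and $W=\omega+U$.

For $x>0$, using $1-\cos2\xi\le4(1-\cos\xi)$, we have

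$$\begin{aligned}P(x)^2-|P(xe^{i\xi})|^2&=2\sum_{j<k}a_ja_kx^{j+k}\{1-\cos(k-j)\xi\}\\&\ge2(1-\cos\xi)\{x+x^7-\tfrac1{10}(4x^2+x^3+x^5+4x^6)\}\\&\ge(1-\cos\xi)(x+x^7).\end{aligned}$$

As $P(x)^2\le16\max(1,x^8)$, it follows that

$$|g(\xi)|\le\exp\{-\omega\xi^2/2-U(1-\cos\xi)/32\}. \tag{6.3}$$

Let $x_1,\dots,x_4$ be the zeros of $P$, and let $H(\zeta)=\log P(e^\zeta)$. Then $H''(\zeta)=-\sum_lx_le^\zeta/(e^\zeta-x_l)^2$. No $x_l$ lies in $[0,\infty)$, so $|H''|+|H'''|\le Ce^{-|\operatorname{Re}\zeta|}$ in some strip $|\operatorname{Im}\zeta|\le\xi_0$. In the Taylor expansion of $\log g$, the linear term vanishes by the choice of $s$, and the quadratic term is real. Hence

$$|\log g(\xi)|\le CW\xi^2,\qquad |\operatorname{Im}\log g(\xi)|\le CW|\xi|^3,\qquad |\xi|\le\xi_0.$$

For large $\omega$ we thus have $\operatorname{Re}g\ge0$ on $|\xi|\le cW^{-1/3}$, and $\operatorname{Re}g\ge c$ on $|\xi|\le W^{-1/2}$. The interval $|\xi|\le cW^{-1/3}$ therefore contributes at least $cW^{-1/2}$.

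On the rest of $[-\pi,\pi]$, (6.3) gives $|g(\xi)|\le e^{-cW\xi^2}$. For $|\xi-2\pi l|\le\pi$ with an integer $l\ne0$, it gives

$$|g(\xi)|\le e^{-c\omega l^2}e^{-cW(\xi-2\pi l)^2}.$$

These parts contribute $o(W^{-1/2})$ as $\omega\to\infty$, uniformly in $r$, $\gamma$ and $y$. □

*Proof of Theorem 6.1.* Fix $\omega$ as in Lemma 6.1, and let $n\ge2$. Choose powers of two $R$ and $\ell$ such that

$$R\ge64n^2,\qquad k:=R^3,\qquad J:=n^{k-1},\qquad \ell\ge J^2R.$$

Let $V=V_n$ be a row of $J$ adjacent cubes $Q_1,\dots,Q_J$ of side $\ell$. Let $\Lambda_i$ be a cube of side $R$ in a corner of $Q_i$, and put $u_i=\mathbf 1_{\Lambda_i}/k\in\mathbb R^V$.

Say that a signed measure of mass one on $\mathbb R^V$ *factorizes* if, whenever $d(A,B)\ge2$, its marginal on $A\cup B$ is the product of its marginals on $A$ and $B$. This property is preserved by convolution. We shall convolve factorizing signed measures with a Gaussian law and show that the result is nonnegative.

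*Step 1: the Gaussian field.* Attach independent standard normal variables to the edges and vertices of $V$. Each edge adds $1/n$ times its variable at one endpoint and subtracts it at the other. Each vertex adds $(\omega/|V|)^{1/2}$ times its own variable. The resulting field $G$ satisfies (2.1), its sum is $N(0,\omega)$, and $\mathbf{Var}\,G_v\le6n^{-2}+\omega/|V|$.

For $f\in\mathbb R^V$ let $\bar f_A$ be the average over $A$, and let $\mathcal E_A(f)$ be the sum of $(f_v-f_w)^2$ over the edges in $A$. In a box $A$ with longest side $L$, the discrete Poincaré inequality states that

$$\sum_{v\in A}(f_v-\bar f_A)^2\le L^2\mathcal E_A(f).$$

So the averages over the corner cubes of $Q_i$ with sides $r$ and $2r$ differ by at most $2\{\mathcal E_{Q_i}(f)/r\}^{1/2}$. Summing over $r=R,2R,\dots,\ell/2$ gives

$$(\bar f_{\Lambda_i}-\bar f_{Q_i})^2\le49\,\mathcal E_{Q_i}(f)/R.$$

The same inequality applied to $V$ gives

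$$\sum_i(\bar f_{Q_i}-\bar f_V)^2\le\ell^{-3}(J\ell)^2\mathcal E_V(f)\le\mathcal E_V(f)/R.$$

Hence $\sum_i(\bar f_{\Lambda_i}-\bar f_V)^2\le64\,\mathcal E_V(f)/R\le n^{-2}\mathcal E_V(f)$. Consequently

$$\begin{aligned}\mathbf{Var}\sum_vf_vG_v&\ge n^{-2}\mathcal E_V(f)+\omega\bar f_V^2\ge\min_b\Big\{\sum_i(\bar f_{\Lambda_i}-b)^2+\omega b^2\Big\}\\&=\sum_i\bar f_{\Lambda_i}^2-\frac{(\sum_i\bar f_{\Lambda_i})^2}{J+\omega}.\end{aligned}$$

The last expression is the variance of $\sum_i\zeta_i\bar f_{\Lambda_i}$ for the Gaussian vector $\zeta\in\mathbb R^J$ with density proportional to

$$\exp\Big\{-\tfrac12\sum_ix_i^2-\frac{(\sum_ix_i)^2}{2\omega}\Big\}.$$

Thus $G$ is distributed as $\sum_i\zeta_iu_i$ plus an independent Gaussian field.

Let $I\subset\{1,\dots,J\}$, and convolve the law of $\zeta$ with $\theta$ in each coordinate $i\in I$. By the definition of $\theta$, the resulting density at $x$ is a positive multiple of (6.2), with $\gamma=(x_i)_{i\in I}$ and $y=\sum_{i=1}^Jx_i$. Writing $\theta_i$ for the image of $\theta$ under $z\mapsto zu_i$, we conclude that

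$$\mathcal L(G)*\mathop{\ast}_{i\in I}\theta_i\ \ge0\qquad\text{for every } I. \tag{6.4}$$

*Step 2: a signed measure on one cube.* Fix $i$, and number the vertices of $\Lambda=\Lambda_i$ as $1,\dots,k$ along a nearest neighbour path. All measures in this step live on the vectors that vanish outside $\Lambda$.

Let $Y_0=Y_k=0$, and let $Y_1,\dots,Y_{k-1}$ be independent. Each is 0 with probability $1-1/n$, and otherwise has density $e^{-|y|/T}/(2T)$, where $T$ is chosen below. Let $\lambda$ be the law of $(Y_j-Y_{j-1})_{j=1}^k$. Let $\lambda'\le\lambda$ be the part of it coming from the event that $Y_1,\dots,Y_{k-1}$ are all nonzero. The mass of $\lambda'$ is $1/J$. Put

$$\kappa=\lambda'*\theta_i-\lambda'.$$

For $A\subset\Lambda$, let $O_A$ be the operation on measures induced by setting the coordinates in $A$ equal to 0.

Suppose $j_0\in A$ and $z\in\{0,\dots,4\}$. Shift $Y_j$ by $zj/k$ for $j<j_0$, and by $z(j/k-1)$ for $j\ge j_0$. This adds $z/k$ to every coordinate other than $j_0$. It changes the joint density of $Y_1,\dots,Y_{k-1}$ by a factor between $e^{-4k/T}$ and $e^{4k/T}$. Since $\theta$ has mass one, we obtain the inequality of measures

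$$|O_A\kappa|\le\|\theta\|(e^{4k/T}-1)\,O_A\lambda,\qquad A\ne\emptyset. \tag{6.5}$$

Put $\tau=1/(nkJ)$, and choose $T$ so large that $\|\theta\|(e^{4k/T}-1)\le\tau^k$. Define

$$\nu_i=\sum_{A\subset\Lambda}\tau^{|A|}(1-\tau)^{k-|A|}O_A\lambda+(1-\tau)^k\sum_{A\subset\Lambda}(-1)^{|A|}O_A\kappa. \tag{6.6}$$

The first sum is the law obtained from $\lambda$ by setting each coordinate to 0 independently with probability $\tau$. It satisfies (2.1). The second sum has marginal zero on every proper subset of $\Lambda$, because the terms $A$ and $A\cup\{j\}$ cancel when $j$ is not observed. Two nonempty sets at distance at least 2 cannot cover $\Lambda$. Hence $\nu_i$ has mass one and factorizes. Its one-dimensional marginals are probability measures with mass at least $1-2/n$ at 0.

By (6.5), the terms with $A\ne\emptyset$ in (6.6) add up to a nonnegative measure $\nu'$. Its mass is $1-(1-\tau)^k\le1/(nJ)$. Thus

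$$\nu_i=\big\{(1-\tau)^k(\lambda-\lambda')+\nu'\big\}+(1-\tau)^k\lambda'*\theta_i, \tag{6.7}$$

and the measure in braces is nonnegative.

*Step 3: the array.* Consider $\mathcal L(G)*\nu_1*\dots*\nu_J$. It has mass one and factorizes. Expanding by (6.7) writes it as a sum of $2^J$ terms, each the convolution of a nonnegative measure with a measure of the form (6.4). It is therefore a probability measure. Let $(X_{n,v})$ have this law.

Then (2.1) holds. Each $X_{n,v}$ is distributed as $G_v$ plus an independent variable that vanishes with probability at least $1-2/n$. So the array is infinitesimal.

Under $\lambda$ and $\lambda'$ the coordinates sum to 0. By (6.7), the row sum has characteristic function

$$e^{-\omega t^2/2}\Big\{1+\frac1J\sum_z\theta(z)(e^{itz}-1)+O\Big(\frac1{nJ}\Big)\Big\}^J.$$

This converges to (6.1), which is continuous and hence a characteristic function.

The limit law has finite variance. Minus the second derivative of the exponent in (6.1) is the Fourier transform of $\omega\delta_0+\sum_zz^2\theta(z)\delta_z$. This measure has a negative atom at 2. By Kolmogorov's formula, the law is not infinitely divisible. □

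**Remark 6.1.** By Theorems 5.1 and 5.2, the row sums of this array have unbounded variances and its maxima are not bounded in probability. The very large, mostly cancelling terms hide the signed jump in $\Lambda_i$ from any observation that misses a vertex of $\Lambda_i$. The small Gaussian noise masks it when the whole cube is observed.

The dimension enters in Step 1, where averages over a large cube are controlled by the Dirichlet form with a constant tending to zero. This fails in the plane. Theorem 6.1 extends to $\mathbb Z^r$, $r\ge3$, by embedding, and Remark 5.2 settles the line. We do not know whether every limit law for an infinitesimal array of 1-dependent fields on $\mathbb Z^2$ is infinitely divisible.
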